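# Distribution-Free Identification of Structured Anomalies: Oracle Inequalities for Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent variables. Those in an unknown set have distribution $G$ and the others have distribution $F$. The set belongs to a known but arbitrary class of subsets of size $k\le N/2$, and the goal is to identify it. We assume that $F$ and $G$ are unknown and have a monotone likelihood ratio. For every class we construct an estimator that uses only the ranks, and we compare it with the best estimator that knows $F$ and $G$.

In any natural exponential family with exponential moments, the two worst-case risks differ by $o(1)$ at the same signal amplitude $\theta$, provided $\theta\to0$, $k\theta^2\to\infty$ and $k=o(N)$. For arbitrary monotone likelihood ratios, including very strong signals, the estimator is consistent whenever the oracle is consistent after losing a fixed fraction of the data, however small. This requires that $k$ times the squared Hellinger distance exceed a power of $\log N$, and we show that a condition of this kind is necessary. A companion result treats exact identification, against an oracle exposed to slight label noise. The estimators are not computationally efficient.

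## 1 Introduction

Detecting an anomaly is rarely the end of an analysis. One also wants to know which stretch of the genome, which sensors or which group of individuals is responsible. This is the problem of identification, also called localization or recovery.

As an illustration, suppose that a data matrix contains a submatrix with slightly elevated entries. If the distributions inside and outside the submatrix are known, one can locate it using likelihoods. If the measurements have passed through an unknown increasing response, it is natural to keep only their ranks. How much accuracy is lost? Does the answer depend on the geometry of the anomaly?

For detection, Arias-Castro, Castro, Tánczos and Wang (2018) studied the corresponding question for intervals in a natural exponential family. They showed that the scan calibrated by permutation attains the oracle's detection boundary. Their guarantee for the rank scan requires an amplitude larger by a factor depending on the family, equal to $\sqrt{\pi/3}$ in the normal case. They examined identification only by simulation. Their program was continued for submatrices (Arias-Castro and Liu, 2017) and for sparse collections of subjects (Stoepker et al., 2023), again with a loss for ranks. Mao and Wee (2026) give an optimal rank test for latent geometry.

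For identification, sharp results mostly assume known distributions and a specific structure. They cover submatrices (Butucea et al., 2015), communities (Hajek et al., 2017), matchings (Moharrami et al., 2021; Ding et al., 2023) and families of subgraphs (Lee et al., 2025; Hou and Liu, 2026). Unknown distributions have been treated for a change point (Ritov, 1990), for segments (Cai et al., 2012) and, under smoothness conditions, for weighted block models (Xu et al., 2020). Universal decoding (Feder and Lapidoth, 1998; Elkayam and Feder, 2026) handles an unknown channel when the codebook is random or suitably chosen. We know of no earlier result for an arbitrary given structure.

In this paper we compare ranks with the oracle directly, without computing the performance of either. The comparison therefore holds for every structure, including those for which the oracle's risk is unknown. It is a counterpart, for a combinatorial parameter, of the adaptive rank tests of Hájek (1962).

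### 1.1 General setting

Let $N\ge3$ and $1\le k\le N/2$, and let $\mathbb S$ be any nonempty class of $k$-subsets of $\{1,\dots,N\}$. Under $\mathbb P_S$, $S\in\mathbb S$, the variables $X_1,\dots,X_N$ are independent, with $X_v\sim G$ for $v\in S$ and $X_v\sim F$ otherwise. We call the pair $(F,G)$ *ordered* if $F\ne G$ and $dG/d(F+G)$ has a nondecreasing version. The two distributions may have atoms and need not be mutually absolutely continuous.

An estimator $\hat S$ is a possibly randomized $k$-subset, not necessarily in $\mathbb S$. Its risk and the *oracle risk* are
$$
r(\hat S;F,G)=\max_{S\in\mathbb S}\mathbb E_S\Big[1-\frac{|\hat S\cap S|}{k}\Big],\qquad R(F,G)=\inf_{\hat S}r(\hat S;F,G).
$$
The infimum is over all estimators, so the oracle may use $F$ and $G$. The loss is the dissimilarity used by Cai et al. (2012) and Arias-Castro et al. (2018).

A *rank estimator* uses only $N$, $\mathbb S$, auxiliary randomness and the ranks, with ties broken at random.

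### 1.2 Exponential models

Write $\tau$ for the total variation distance between $F$ and $G$, and $H^2=\int(\sqrt{dF}-\sqrt{dG})^2$. An ordered pair is *$K$-regular* if $F$ and $G$ are mutually absolutely continuous and
$$
\Big\|\frac{dG}{dF}-1\Big\|_{L^3(F)}\le K\tau,\qquad \chi:=\Big\|\frac{dF}{dG}-1\Big\|_{L^2(G)}\le K\tau .
$$

Our benchmark is the natural exponential family $dF_\theta=e^{\theta x}dF_0/\varphi_0(\theta)$. We assume that $F_0$ is nondegenerate and that $\varphi_0$ is finite on a neighborhood of $[-\bar\theta,3\bar\theta]$ for some $\bar\theta>0$. For $0<\theta\le\bar\theta$, the pair $(F_0,F_\theta)$ is ordered. By dominated convergence, $\tau\asymp\theta$ and both norms above are $O(\theta)$. These pairs are therefore $K$-regular for a common $K$. This covers the normal, Poisson and Bernoulli models.

### 1.3 Identification from the ranks

**Contribution 1:** *For every class we construct one rank estimator that adapts to all these families. If $\theta\le\bar\theta$ and $k\theta^2\to\infty$, it is consistent exactly when the oracle is. If in addition $\theta\to0$ and $k=o(N)$, its risk equals the oracle risk up to $o(1)$ (Theorem 1 and Corollary 1).*

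The two risks are compared at the same amplitude. The result thus covers partial identification and the inside of the critical window, as well as the first-order threshold.

**Contribution 2:** *The same estimator satisfies an oracle inequality over all ordered pairs with $kH^2\ge\log^{24}N$, relative to an oracle that loses a small fraction of the data (Theorem 2). No such inequality holds when $kH^2\asymp\log N$ (Proposition 1).*

### 1.4 Exact identification

**Contribution 3:** *For every class, a second rank estimator identifies the set exactly, with probability tending to one, whenever the oracle can do so under some fixed positive amount of label noise. This holds uniformly over ordered pairs with $kH^2\ge\log^{14}N$ (Theorem 3).*

### 1.5 Content and notation

Section 2 shows that the oracle can work with quantized and incomplete data. Section 3 defines the rank estimator and states the main results. Section 4 concerns exact identification, Section 5 gives examples, and Section 6 is a discussion. The remaining proofs are in Section 7.

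The letter $C$ denotes absolute constants that may change from line to line. We use freely that total variation is at most the Hellinger distance and that $H^2$ is subadditive over products.

We weaken the oracle in two ways.

- Under *erasure* at rate $\varepsilon$, each observation is independently replaced by a blank with probability $\varepsilon$. The oracle risk is then denoted $R^{\rm er}_\varepsilon$.
- Under *dilution* at rate $\varepsilon$, the distribution $G$ is replaced by $G_\varepsilon=(1-\varepsilon)G+\varepsilon F$. We write $R_\varepsilon=R(F,G_\varepsilon)$.

## 2 When the distributions are known

We need two facts about the oracle. It loses little if the data are quantized into few cells, and it can label a subsample whose values it has not seen.

*Step 1: Quantization.* Suppose $F$ is uniform on $[0,1]$ and $G$ has a nondecreasing density $g$. For $0<\delta<\tau$, choose $\ell_-<1<\ell_+$ with $\int(g-\ell_+)_+=\int(\ell_--g)_+=\delta$. Let $\tilde G$ have the density $\tilde g$ obtained by clipping $g$ to $[\ell_-,\ell_+]$, in the spirit of Huber (1965). For $\delta\ge\tau$, put $\tilde G=F$.

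**Lemma 1.** *Let $B\ge2$, $\sigma\ge\|g-1\|_2$, $0<\delta\le\sigma$ and $u_0=(\delta/\sigma)^2$. There are at most $C\sqrt B\log(e/u_0)$ points in $[u_0,1-u_0]$ with the following property. Suppose that a finite set of cuts meets both $[c-u_0/B,c]$ and $[c,c+u_0/B]$ for each of these points $c$. Then some Markov kernel maps the pair $(F,G)$, quantized at these cuts, to the pair $(F,\tilde G)$ erased at rate $2/B$. Moreover,*
$$
\mathrm{TV}(G,\tilde G)\le\delta,\qquad H^2(G,\tilde G)\le(2\delta)^{1/2}\|g-1\|_3^{3/2}.
$$

Thus $m$ cells cost about as much as erasing a fraction $m^{-2}$ of the data. The analogous rate for mutual information is known in coding theory (Kartowsky and Tal, 2019).

*Proof.* For a pair with likelihood ratio $L$, put $\Psi(\ell)=\mathbb E(L-\ell)_+$ for $\ell\ge1$ and $\Psi(\ell)=\mathbb E(\ell-L)_+$ for $\ell\le1$, with expectations under the first distribution. By Blackwell (1953), one pair can be mapped to another by a kernel if and only if its function $\Psi$ is pointwise at least as large. If $\Psi$ is the function of $(F,G)$, that of the target pair is $(1-2/B)(\Psi-\delta)_+$.

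Consider $\ell\ge1$ with $\Psi(\ell)>\delta$, and let $s(\ell)$ be the length of $\{g>\ell\}$, so that $\Psi'=-s$ almost everywhere. By Cauchy–Schwarz, $\Psi(\ell)\le\int_{g>\ell}(g-1)\le\sigma\sqrt{\min(s,1-s)}$. Hence $s\in[u_0,1-u_0]$ and $\Psi\in(\delta,\sigma]$.

Both functions are monotone. We can therefore split this range of $\ell$ into at most $C\sqrt B\log(e/u_0)$ intervals on which each varies by a factor of at most $1+B^{-1/2}$. Pick $\ell_0$ in each interval and let $c=1-s(\ell_0)$. For $\ell$ in the same interval,
$$
\Psi(\ell)-\int_c^1(g-\ell)\le|\ell-\ell_0|\,|s(\ell)-s(\ell_0)|\le B^{-1/2}|\Psi(\ell)-\Psi(\ell_0)|\le\frac{\Psi(\ell)}B .
$$
The function $c\mapsto\int_c^1(g-\ell)$ is concave and vanishes at 1. Increasing $c$ by at most $u_0/B\le(1-c)/B$ thus preserves a fraction $1-1/B$ of its value. So the function of the quantized pair is at least $(1-2/B)\Psi(\ell)$. The case $\ell\le1$ is the same, with $\int_0^c(\ell-g)$.

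Finally, $\int|g-\tilde g|\le2\delta$. Since $\tilde g$ lies between $g$ and 1,
$$
(\sqrt g-\sqrt{\tilde g})^2\le|g-\tilde g|\,|g-1|\le|g-\tilde g|^{1/2}|g-1|^{3/2},
$$
and we apply Cauchy–Schwarz. ∎

*Step 2: Labeling unseen observations.* Define
$$
\mathfrak R_\varepsilon=\min\Big\{R_\varepsilon+\tau,\ \ R_\varepsilon+\chi\sqrt{R_\varepsilon},\ \ 2R^{\rm er}_\varepsilon/\varepsilon\Big\},
$$
where the middle term is omitted unless $F\ll G$ and $\chi<\infty$. Let $n_B=\lfloor k/B\rfloor$. To *trim* a subset of a set $E$ is to add or delete elements of $E$, in a fixed order, until its size is $\min(n_B,|E|)$.

**Lemma 2.** *Let $1\le B\le k$ and $1/B\le\varepsilon\le1$. Erase the data at rate $\varepsilon$, and put each erased index in $E$ independently with probability $1/(B\varepsilon)$. From $E$ and the erased data, the oracle can compute a trimmed set $A\subset E$ such that, for every $S\in\mathbb S$,*
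$$
1-\frac Bk\,\mathbb E_S|A\cap S|\le\mathfrak R_\varepsilon+C\sqrt{B/k}.
$$

*Proof.* For an estimator $T$, let $A$ be $T\cap E$ after trimming. Put $Z_1=|(S\setminus T)\cap E|$ and $Z_2=|(T\setminus S)\cap E|$. Then
$$
|A\cap S|\ge\min(n_B,|S\cap E|)-\max(Z_1,Z_2).
$$
The first term has mean at least $k/B-2\sqrt{k/B}$. Below, we absorb into $C\sqrt{B/k}$ the arbitrarily small error made by treating the oracle risks as attained.

If $T$ is optimal for the erased data, then $\mathbb E(Z_1+Z_2)\le2kR^{\rm er}_\varepsilon/(B\varepsilon)$. This gives the third bound.

For the other two, fill the blanks with independent draws from $F$. The resulting data $Y$ follow the diluted model, and we take $T=T(Y)$ optimal for that model. Given $Y$, the events $\{v\in E\}$ are independent with probabilities $w_v/B$, where $w_v=1$ for $v\notin S$ and $w_v=(dF/dG_\varepsilon)(Y_v)$ for $v\in S$. Each $Z_i$ has expected conditional variance at most $k/B$. Since $|S\setminus T|=|T\setminus S|$,
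$$
\mathbb E\max(Z_1,Z_2)\le\frac1B\,\mathbb E\Big[|S\setminus T|+\sum_{v\in S\setminus T}(w_v-1)_+\Big]+2\sqrt{k/B}.
$$
By convexity, $\mathbb E(w_v-1)_+\le\tau$ and $\mathbb E(w_v-1)^2\le\chi^2$. The sum therefore has mean at most $k\tau$. By Cauchy–Schwarz, its mean is also at most $k\chi\sqrt{R_\varepsilon}$. ∎

*Step 3: The cost of dilution.* We have $H^2(G_\varepsilon,G)\le\varepsilon^2\chi^2$, and only $k$ observations are affected. Hence
$$
R_\varepsilon\le R(F,G)+\varepsilon\chi\sqrt k. \tag{1}
$$

These facts suggest the following plan. Take a regular pair and put $\mathcal I=k\tau^2$. By (1), holding out a fraction $1/B$ of the data is asymptotically free when $B\gg\mathcal I^{1/2}$. By Lemma 1, only about $\sqrt B$ features of the model matter at that accuracy. The held-out data carry information of order $\mathcal I/B$, which suffices to choose these features when $B\ll\mathcal I^{2/3}$. The two requirements on $B$ are compatible.

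## 3 Identification from the ranks

Fix a large absolute constant $B_0\ge2^{12}$. A *level* is a power of two $B$ with $B_0\le B\le k^{6/11}$.

*Step 1: Random blocks.* Give the indices independent uniform labels in $[0,1)$. The $B$ *blocks* of level $B$ are the sets of indices with labels in $[b/B,(b+1)/B)$, for $0\le b<B$. These partitions are nested.

*Step 2: Candidates.* For each block $E$ of level $B$ we form a list $\mathcal L(E)$ of at most $\exp(CB^{2/3})$ trimmed subsets of $E$. It is computed from the blocks of level $B$ and the relative ranks of the observations outside $E$. Each entry comes from guessing a quantization of these ranks, guessing the two quantized distributions, and applying the rule that would be optimal if the guess were right. The guesses are specified in Section 7.2.

The *candidates* for $E$ are the members of $\mathcal L(E)$ and the trimmed sets $A\cap E$, where $A\in\mathcal L(\bar E)$ for a block $\bar E\supset E$ of a lower level.

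*Step 3: Selection.* Let $\Phi(x)=\sqrt x-\sqrt{1-x}$. Put $\Phi_B=\Phi$ if $B\ge\log^{12}N$, and $\Phi_B(x)=x$ otherwise. With $\hat P_A(t)$ the fraction of $v\in A$ such that $X_v>t$, define the rank statistic
$$
T_B(A,A')=\sup_t\big[\Phi_B(\hat P_A(t))-\Phi_B(\hat P_{A'}(t))\big].
$$
In each block, select the candidate $A'$ that minimizes $\max_A T_B(A,A')$, the maximum being over the candidates for that block. This is a hold-out tournament of the kind described by Devroye and Lugosi (2001). Hopkins and Steurer (2017) use held-out data in a similar way to select from a list of communities.

*Step 4: Choice of level.* Let $e_B=C_1B^{5/6}/\sqrt k$, where $C_1$ is a large absolute constant. Call level $B$ *significant* if all its blocks have at least $n_B$ elements and
$$
T_B(A,E)\ge(B^{1/12}+2)e_B
$$
for some block $E$ and some candidate $A$ for $E$. Take the union of the selected candidates at the highest significant level, and complete it arbitrarily to a $k$-set. If no level is significant, take any $k$-set. We denote the result by $\hat S_{\rm rank}$.

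**Theorem 1.** *For every $K$ there is a constant $C_K$ such that, for all $N$, $k\le N/2$ and $\mathbb S$, and every $K$-regular pair,*
$$
r(\hat S_{\rm rank};F,G)\le\frac{R(F,G)+K\tau\sqrt{R(F,G)}}{1-k/N}+C_K\,(k\tau^2)^{-1/92}.
$$

The remainder depends neither on $N$ nor on the class, and the estimator does not depend on $K$. Since always $r\ge R$, we obtain the following.

**Corollary 1.** *Consider an exponential family as in Section 1.2, any sequence of classes, and $(F,G)=(F_0,F_\theta)$ with $\theta=\theta_N\le\bar\theta$ and $k\theta^2\to\infty$. Then $r(\hat S_{\rm rank};F,G)\to0$ if and only if $R(F,G)\to0$. If also $\theta\to0$ and $k/N\to0$, then*
$$
r(\hat S_{\rm rank};F,G)-R(F,G)\to0 .
$$

We now drop regularity.

**Theorem 2.** *Let $(F,G)$ be any ordered pair with $kH^2\ge\log^{24}N$, and put $\mathcal J=kH^2/\log N$. For every class and every $\varepsilon\in[\mathcal J^{-12/23},1]$,*
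$$
r(\hat S_{\rm rank};F,G)\le\frac{\min\{R_\varepsilon+\tau,\ 2R^{\rm er}_\varepsilon/\varepsilon\}}{1-k/N}+C\mathcal J^{-1/46}.
$$

In this range, the rank estimator is consistent whenever the oracle is consistent under erasure at some fixed positive rate. If $\tau\to0$ and $k=o(N)$, as for a small community in a sparse graph, its risk is at most that of the slightly diluted oracle plus $o(1)$.

We have not optimized the exponents. The growth condition, however, cannot be weakened to $kH^2\gtrsim\log N$.

**Proposition 1.** *There is a sequence of problems with $N\to\infty$ in which $\mathbb S$ consists of disjoint intervals, $F$ is uniform, and $G$ ranges over a finite set, with the following properties.*

1. *All the pairs are ordered and satisfy $kH^2\asymp\log N$.*
2. *Uniformly in $G$, the oracle identifies $S$ exactly with probability tending to one, even under erasure or dilution at rate $1/4$.*
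3. *Every estimator that does not depend on $G$ has risk at least $1/2$ for some $G$.*

## 4 Exact identification

Let $\mathcal E(F,G)=\inf_{\hat S}\max_S\mathbb P_S(\hat S\ne S)$. *Label noise* at rate $\varepsilon$ draws each observation from the wrong distribution with probability $\varepsilon$. The oracle's error is then
$$
\mathcal E_\varepsilon=\mathcal E\big((1-\varepsilon)F+\varepsilon G,\ (1-\varepsilon)G+\varepsilon F\big).
$$

**Theorem 3.** *For every class there is a rank estimator $\tilde S_{\rm rank}$ such that, for each fixed $\varepsilon\in(0,1/2)$,*
$$
\max_{S\in\mathbb S}\mathbb P_S(\tilde S_{\rm rank}\ne S)\le3\mathcal E_\varepsilon+o(1)\qquad\text{as }N\to\infty,
$$
*uniformly over all classes and all ordered pairs with $kH^2\ge\log^{14}N$.*

Held-out data cannot always separate two sets that differ in a few places. Here we use the list only to estimate the model, and then identify the set from all the data.

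## 5 Examples

*Intervals.* Let $\mathbb S$ be the intervals of length $k$, with $\log N\ll k\ll N$, in an exponential model with $\theta\asymp\sqrt{\log(N/k)/k}$. Corollary 1 gives equality of the two risks up to $o(1)$. No factor depending on the family appears.

*Submatrices, communities and paths.* Any consistency result for an exponential model as in Section 1.2, with $\theta\le\bar\theta$ and $k\theta^2\to\infty$, also holds for ranks at the same amplitude. This applies, for instance, to the weak recovery results of Hajek et al. (2017) in such models. It applies equally to the lattice paths of Arias-Castro et al. (2008), for which we know no formula for the identification risk.

*Matchings.* Let $\mathbb S$ be the perfect matchings of the complete bipartite graph on $n+n$ vertices, so that $k=n$ and $N=n^2$. Put $\rho=\int\sqrt{dF\,dG}$. We claim that $\hat S_{\rm rank}$ is consistent for every sequence of ordered pairs with $\limsup n\rho^2<1$.

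Here $H^2\to2$. Take $\varepsilon=\mathcal J^{-12/23}$, so that $n^{-1}\ll\varepsilon\ll n^{-1/2}$. Erasure changes $\rho$ to $\rho_\varepsilon\le\rho+\varepsilon$. There are at most $n^j/j$ alternating cycles with $j$ planted edges, and each has likelihood ratio at least one with probability at most $\rho_\varepsilon^{2j}$. Maximum likelihood therefore misses at most $\sum_j(n\rho_\varepsilon^2)^j=O(1)$ edges on average. Thus $R^{\rm er}_\varepsilon/\varepsilon\to0$, and Theorem 2 applies.

For exponential weights with means $1/\lambda$ on the matching and $n$ elsewhere, the pair is ordered after a change of sign, and the condition is $\lambda>4$. This is the sharp threshold for known distributions (Moharrami et al., 2021; Ding et al., 2023).

## 6 Discussion

For weak signals in an exponential model, with $k\theta^2\to\infty$ and $k=o(N)$, ranks attain the oracle's identification risk for every class. Several questions remain open.

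*Moderate signals.* When $\tau$ stays bounded away from zero, Theorem 1 preserves consistency but not necessarily the value of a positive limiting risk. We do not know whether the term $K\tau\sqrt R$ is needed. Nor do we know whether the label noise in Theorem 3 can be replaced by erasure.

*Other settings.* We assume a known size, a single anomalous distribution and a monotone likelihood ratio. We make no claim outside this setting, and none about detection.

*Computation.* The lists are very large, and each entry requires solving a finite minimax problem over $\mathbb S$. The constants are also far from practical. Our results describe the information contained in the ranks, and efficient versions will need the structure of particular classes.

## 7 Proofs

### 7.1 Preliminaries

For a distribution $M$ dominating $F$ and $G$, put $U_v=M(X_v-)+\zeta_vM\{X_v\}$, where the $\zeta_v$ are independent uniform variables that also break the ties. The $U_v$ have the same ranks as the $X_v$, and $X_v=M^{-1}(U_v)$ almost surely. This transformation makes $M$ uniform and preserves risks, divergences and the ordering of the pair.

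Taking $M=(F+G)/2$, we may assume that $F$ and $G$ have densities $1-\eta$ and $1+\eta$ on $[0,1]$, with $\eta$ nondecreasing, $|\eta|\le1$ and $\int\eta=0$. Then $H^2\le2\|\eta\|_2^2$. With bars denoting survival functions, set $\Gamma(t)=\int_t^1\eta=(\bar G(t)-\bar F(t))/2$.

For a nonempty set $A$, let $\gamma_A=|A\cap S|/|A|$, and write $P_\gamma=(1-\gamma)\bar F+\gamma\bar G$. If $A$ is fixed and $|A|=n$, then
$$
\begin{aligned}
\mathbb P\Big(\sup_t|\hat P_A(t)-P_{\gamma_A}(t)|>s\Big)&\le4e^{-ns^2/2},\\
\mathbb P\Big(\sup_t|\Phi(\hat P_A(t))-\Phi(P_{\gamma_A}(t))|>s\Big)&\le2Ne^{-ns^2/2}.
\end{aligned}\tag{2}
$$
The first bound is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), applied to $A\cap S$ and $A\setminus S$. For the second, the Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$ is at least their squared Hellinger distance, hence at least $(\Phi(x)-\Phi(y))^2/2$. By Hoeffding (1963, Theorem 1), a one-sided deviation at a fixed $t$ has probability at most $e^{-ns^2/2}$. By monotonicity, it suffices to check one value of $t$ for each direction and each possible value of $\hat P_A$.

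Define $D_B=\sup_t[\Phi_B(\bar G(t))-\Phi_B(\bar F(t))]$. For $\gamma\ge\gamma'$,
$$
\tfrac12(\gamma-\gamma')D_B\le\sup_t\big[\Phi_B(P_\gamma(t))-\Phi_B(P_{\gamma'}(t))\big]\le D_B. \tag{3}
$$
This is clear for the identity. For $\Phi$, use $\sqrt{P_\gamma}-\sqrt{P_{\gamma'}}\ge(\gamma-\gamma')(\bar G-\bar F)/(2\sqrt{\bar G})$ and the analogous bound for $1-P_\gamma$.

We also have
$$
D_B\ge\tau,\qquad\text{and}\qquad D_B^2\ge\frac{H^2}{8\log N}\quad\text{if }B\ge\log^{12}N\text{ and }kH^2\ge4. \tag{4}
$$
The first bound holds because $\Phi_B'\ge1$ and the pair is ordered. For the second, $\bar F(t)+\bar G(t)=2(1-t)$ gives $\Gamma(t)\le D_B\sqrt{\min(t,1-t)}$. Monotonicity gives $-\Gamma(t)/t\le\eta(t)\le\Gamma(t)/(1-t)$. Therefore
$$
H^2\le4\int_0^1\min(1,D_B^2/t)\,dt\le4/N+4D_B^2\log N,
$$
and $4/N\le H^2/2$.

### 7.2 The lists

Call a level $B$ *suitable* for $(F,G)$ if either $B\ge\log^{12}N$, or $G\ll F$ and $\|dG/dF-1\|_{L^3(F)}\le B/\sqrt k$.

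**Lemma 3.** *The lists can be chosen, independently of $(F,G)$, so that the following holds. If $B$ is suitable for an ordered pair, $E$ is a block of level $B$, $S\in\mathbb S$ and $4/B\le\varepsilon\le1$, then*
$$
1-\frac Bk\,\mathbb E_S\max_{A\in\mathcal L(E)}|A\cap S|\le\mathfrak R_\varepsilon+CB^{-5/12}.
$$

*Proof.* Let $E'$ be the cyclically next block of level $B$. Call the observations outside $E\cup E'$ the *training data*. Let $W$ be a pair of distributions on a finite alphabet. Consider randomized rules that map $E$, $E'$ and training symbols to a trimmed subset $A$ of $E$. Let $A_W$ be one that maximizes $\min_S\mathbb E|A\cap S|$ when the symbols follow $W$, the expectation including the random blocks. This is a finite linear program that does not involve $(F,G)$. A guess consists of cuts and a pair $W$. Its entry in the list is $A_W$ applied to the training data quantized at those cuts.

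*Case 1: $B\ge\log^{12}N$.* The guesses are all choices of at most $m=C\sqrt B\log N$ cuts among the training ranks, together with all pairs $W$ whose probabilities are multiples of $N^{-4}$. Empty cells are allowed. The logarithm of their number is at most $C\sqrt B\log^2N\le CB^{2/3}$.

Put $F'=(1-N^{-2})F+N^{-2}G$, and transform $F'$ to be uniform. Then $G$ has a nondecreasing density bounded by $N^2$, so Lemma 1 applies to $(F',G)$ with $\sigma=N$ and $\delta=N^{-2}$. Let $W$ be the resulting quantized pair, rounded to the grid. For every data set, some choice of ranks reproduces this quantization of the training data.

Replacing $F$ by $F'$, replacing $G$ by $\tilde G$, and rounding each change the law of the sample by at most $C/N$ in total variation. Up to this error, a rule receiving symbols from $W$ can proceed as follows. It applies the kernel of Lemma 1, treats $E\cup E'$ as erased, and erases further to bring the total rate, so far at most $4/B$, up to $\varepsilon$. This reproduces the setting of Lemma 2. The rule $A_W$ has at least as good a worst-case value. Since $\sqrt{k}\ge B^{11/12}$, the claim follows.

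*Case 2: $B<\log^{12}N$.* Now $N>\exp(B^{1/12})$. For $B_0$ large, $N$ therefore exceeds each fixed power of $B$ that we need below. To keep the list short we take the cuts from $E'$. Put
$$
\sigma=B/\sqrt k,\qquad w=B^{-10}/\sqrt N,\qquad q=\lceil wN/(4B)\rceil .
$$
A guess has three parts.

1. A set of $m\le C\sqrt B\log B$ multiples of $B^{-17}$ in $(0,1)$. The lengths of the resulting cells form the first distribution of $W$.
2. The second distribution of $W$, taken from a $\sigma B^{-2}$-net of the Hellinger ball of radius $\sigma$ around the first. By a volume argument, a net with $(3B^2)^{m+1}$ points exists.
3. For each chosen multiple $u$, an actual cut. It is an order statistic of the data in $E'$ whose rank $j$ is divisible by $q$ and satisfies $|j/|E'|-u|\le4B^2/\sqrt N$. There are at most $33B^{13}$ choices.

The logarithm of the number of guesses is at most $C\sqrt B\log^2B\le CB^{2/3}$.

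Transform $F$ to be uniform. Suitability gives $\|g-1\|_3\le\sigma$. Apply Lemma 1 with $\delta=\sigma B^{-8}$, so that $u_0/B=B^{-17}$ and $kH^2(G,\tilde G)\le CB^{-2}$. We obtain a deterministic set of cuts as in part 1. Let $W$ be the quantized pair, with its second distribution moved to a nearest point of the net. This last step changes the law of the sample by at most $1/B$ in total variation. As in Case 1, the rule $A_W$ satisfies the claimed bound when its symbols follow $W$.

It remains to approximate the deterministic cuts by actual ones. The following three events hold with probability at least $1-C/B$, by Chernoff's bound and (2).

- We have $|E'|\ge N/(2B)$.
- For each deterministic cut $u$, the interval $[u,u+w]$ contains at least $q$ observations from $E'$. Indeed, the indices outside $S$ contribute at least $wN/(2B)$ on average.
- The empirical distribution function of the data in $E'$ is within $3B^2/\sqrt N$ of the uniform one. Its fluctuation is at most $B/\sqrt N$, and its bias is at most $\sigma k/|E'|\le2B^2/\sqrt N$.

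On these events, some guess places every actual cut within $w$ of its deterministic counterpart. We condition on the blocks and on the data in $E'$, which leaves the law of the training data unchanged.

Each cell has $F$-probability at least $B^{-17}$, and this probability changes by at most $2w$. Summed over the sample, the squared Hellinger error is at most $4N(m+1)w^2B^{17}\le CB^{-2}$.

The $G$-probability of a cell changes by at most $a=2(w+\sigma\sqrt w)$. If $k\ge4B^{19}$, then $\sigma\le B^{-17/2}/2$, so each cell has $G$-probability at least $B^{-17}/2$. The total squared error is then at most $2k(m+1)a^2B^{17}\le CB^{-2}$. If $k<4B^{19}$, it is at most $k(m+1)a\le B^CN^{-1/4}\le B^{-2}$.

The training symbols are thus within $C/B$ in total variation of their law under $W$, which completes the proof. ∎

### 7.3 Proofs of Theorems 1 and 2

We first show that, if $B$ is a suitable level and $4/B\le\varepsilon\le1$, then
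$$
r(\hat S_{\rm rank};F,G)\le\frac{\mathfrak R_\varepsilon}{1-k/N}+C\Big(B^{-1/12}+\frac{B^{11/12}}{\sqrt k\,D_B}\Big). \tag{5}
$$

Fix $S$. Let $\Omega$ be the event that, for every level $B'\ge B$ and every block $E$ of that level,
$$
|E|\ge(1-B'^{-1/12})\frac N{B'},\qquad\sup_t\big|\Phi_{B'}(\hat P_A(t))-\Phi_{B'}(P_{\gamma_A}(t))\big|\le e_{B'},
$$
where $A$ ranges over the candidates for $E$ and $E$ itself. The first inequality implies $|E|\ge n_{B'}$. Since $N\ge2B'^{11/6}$, it fails with probability at most $\exp(-B'^{2/3})$.

Given the labels, the candidates for $E$ are independent of the data in $E$. There are at most $\exp(CB'^{2/3})$ of them, and $n_{B'}e_{B'}^2\ge C_1^2B'^{2/3}/2$. The factor $N$ in (2) arises only when $\log N\le B'^{1/12}$. For $C_1$ large, a union bound gives $\mathbb P(\Omega^c)\le\sum_{B'\ge B}CB'\exp(-B'^{2/3})\le C/B$.

For each block $E$ of level $B$, let $A^*_E$ maximize $|A\cap S|$ over $\mathcal L(E)$. Put $O=k^{-1}\sum_E|A^*_E\cap S|\le1$. By Lemma 3,
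$$
\mathbb E(1-O)\le\mathfrak R_\varepsilon+CB^{-5/12}.
$$

The set $A_E^*$ does not depend on how $E$ is subdivided. For a block $E''\subset E$ of level $B'$, the size $|A_E^*\cap E''|$ is therefore conditionally binomial with mean at most $k/B'$. Trimming deletes at most $2\sqrt{k/B'}$ of its elements on average. Let $kZ$ be the total number of such deletions over all blocks of all levels $B'>B$. Then $\mathbb EZ\le\sum_{B'}2\sqrt{B'/k}\le CB^{-5/12}$.

We now work on $\Omega$ and distinguish two cases.

*Some level at least $B$ is significant.* Let $B'$ be the highest one. Significance and (3) give $D_{B'}\ge B'^{1/12}e_{B'}$. In a block of this level, let $A^\circ$ be the candidate with the largest $\gamma_A$, and let $\hat A$ be the selected one. Since $P_\gamma$ is nondecreasing in $\gamma$, we have $\max_AT_{B'}(A,A^\circ)\le2e_{B'}$. It follows that $T_{B'}(A^\circ,\hat A)\le2e_{B'}$. By (3),
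$$
\gamma_{A^\circ}-\gamma_{\hat A}\le8e_{B'}/D_{B'}\le8B^{-1/12}.
$$
The trimmed restrictions of the sets $A_E^*$ are among the candidates. The loss is therefore at most $1-O+Z+8B^{-1/12}$.

*No such level is significant.* Then level $B$ is not significant, and (3) gives
$$
\gamma_{A_E^*}\le\gamma_E+2(B^{1/12}+4)e_B/D_B
$$
for each of its blocks. The lower bound on $|E|$ gives $B^{-1}\sum_E\gamma_E\le k/N+B^{-1/12}$. Hence $O\le k/N+\xi$, where $\xi$ is of the order of the remainder in (5). The loss is at most $1\le(1-O+\xi)/(1-k/N)$.

Taking expectations proves (5).

*Proof of Theorem 1.* Let $\mathcal I=k\tau^2\le k$. We may assume that $\mathcal I$ exceeds a large constant depending on $K$. Take the power of two $B\in[\mathcal I^{12/23},2\mathcal I^{12/23})$. It is a level because $12/23<6/11$, and it is suitable because $K\sqrt{\mathcal I}\le B$. By (4), the remainder in (5) is at most $C\mathcal I^{-1/46}$. With $\varepsilon=4/B$, inequality (1) gives $R_\varepsilon\le R(F,G)+4K\mathcal I^{-1/46}$. We conclude using $\mathfrak R_\varepsilon\le R_\varepsilon+K\tau\sqrt{R_\varepsilon}$. ∎

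*Proof of Theorem 2.* We have $\mathcal J\le2k$, and we may assume that $\mathcal J$ is large. Take the power of two $B\in[4\mathcal J^{12/23},8\mathcal J^{12/23})$. It is a level, $B\ge\log^{12}N$ and $4/B\le\varepsilon$. By (4), $kD_B^2\ge\mathcal J/8$. Now apply (5). ∎

### 7.4 Proof of Proposition 1

Let $a=1000$, $J\to\infty$ and $k=4a^{2aJ}$. For $1\le j\le aJ$, put
$$
\phi_j(u)=a^j\big(\mathbb 1\{u>1-a^{-2j}\}-a^{-2j}\big).
$$
These functions are nondecreasing with mean zero. They satisfy $\|\phi_j\|_2^2\ge1/2$ and $0\le\langle\phi_i,\phi_j\rangle\le a^{-|i-j|}$.

Split the indices $j$ into $J$ consecutive groups of size $a$. For each choice $\omega$ of one index per group, let $G_\omega$ have density $g_\omega=1+k^{-1/2}\sum_{j\in\omega}\phi_j$. This density is nondecreasing with values in $[1/2,2]$, and $J/2\le k\|g_\omega-1\|_2^2\le3J$. Let $\mathbb S$ consist of $M=\lceil e^{14J/a}\rceil$ disjoint intervals of length $k$, with $N=Mk$. Then $kH^2\asymp J\asymp\log N$.

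Under erasure or dilution at rate $1/4$ we still have $kH^2\ge J/64$. Maximum likelihood then errs with probability at most $M(1-H^2/2)^{2k}\le Me^{-J/64}\to0$.

For the lower bound, draw $S$ and $\omega$ uniformly. We have $k\langle g_\omega-1,g_{\omega'}-1\rangle\le|\omega\cap\omega'|+4J/a$. The mutual information between $S$ and the data is at most
$$
\mathrm{KL}\big(\mathbb E_\omega G_\omega^{\otimes k}\,\big\|\,F^{\otimes k}\big)\le\log\mathbb E_{\omega,\omega'}\,e^{k\langle g_\omega-1,\,g_{\omega'}-1\rangle}\le J\log\Big(1+\frac{e-1}a\Big)+\frac{4J}a\le\frac{6J}a .
$$
The expected overlap $\mathbb E|\hat S\cap S|/k$ is the probability that a uniformly chosen element of $\hat S$ lies in the right interval. By Fano's inequality, this is at most $(6J/a+\log2)/\log M\to3/7$. ∎

### 7.5 Proof of Theorem 3

We use the representation of Section 7.1 and write $\mathcal E(\eta)$ for the oracle's error under the pair $1\mp\eta$. Put $\Lambda=\log N$, $\Delta=\Lambda^2/\sqrt k$ and $d(t)=\min(t,1-t)$. Throughout, $N$ is large. If a step below cannot be carried out, the estimator is defined arbitrarily.

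*Step 1: A list containing $S$.* Let $E$ contain each index independently with probability $1/\Lambda$. Apply the construction in Case 1 of Lemma 3 to the data outside $E$, with $B=\Lambda$. In place of $A_W$, use the $\mathbb S$-valued rule with the smallest worst-case error probability under $W$. The list has at most $\exp(C\Lambda^{5/2})$ members.

For one guess, the training symbols can simulate erasure at rate $2\varepsilon$, up to $o(1)$ in total variation. Filling the blanks with draws from $(F+G)/2$ gives label noise at rate $\varepsilon$. So the list contains $S$ with probability at least $1-\mathcal E_\varepsilon-o(1)$. This remains true after we discard the members $S'$ for which $S'\cap E$ or $E\setminus S'$ has fewer than $k/(2\Lambda)$ elements.

*Step 2: Estimating the pair.* Let $\hat G=\max_{S'}\hat P_{S'\cap E}$ and $\hat F=\min_{S'}\hat P_{E\setminus S'}$, with $S'$ ranging over the list. By (2), with probability $1-o(1)$, all these empirical survival functions are within $\Delta$ of their means on the scale $\Phi$. The means lie between $\bar F$ and $\bar G$, and the extremes are attained at $S'=S$. When the list contains $S$, we thus have
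$$
|\hat G(t)-\bar G(t)|\vee|\hat F(t)-\bar F(t)|\le4\Delta\sqrt{d(t)}\qquad\text{whenever }d(t)\ge\Delta^2. \tag{6}
$$

Let $u_1<u_2<\cdots$ be the points with $d(u_i)=\frac12(1+1/\Lambda)^{-j}\ge\Lambda\Delta^2$ for some integer $j\ge0$. There are at most $C\Lambda^2$ of them. Put $w_i=8\Delta\sqrt{d(u_i)}$. Both sequences $u_i\pm w_i$ are increasing. Let $\hat t_i$ be the first $t$ at which $1-(\hat F(t)+\hat G(t))/2\ge u_i$, and let $\hat\Gamma_i=(\hat G-\hat F)(\hat t_i)/2$. Each $\hat t_i$ is an observation whose index is determined by the ranks. Since $\Gamma$ is 1-Lipschitz, (6) implies
$$
|\hat t_i-u_i|\le w_i,\qquad|\hat\Gamma_i-\Gamma(u_i)|\le2w_i .
$$

*Step 3: Removing the dependence on the data.* We use randomized rounding, as in Impagliazzo et al. (2022). Round $\hat\Gamma_i-4w_i$ down to a lattice of mesh $\Lambda^3w_i$ with an independent uniform shift. Let $z_i$ be the same rounding of $\Gamma(u_i)-4w_i$. With probability $1-C/\Lambda$ over the shifts, the two roundings agree for all $i$ whenever (6) holds. We condition on such shifts, so that the $z_i$ are deterministic.

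Let $\Gamma^\circ$ be the least concave majorant of the points $(0,0)$, $(u_i,z_i)$ and $(1,0)$, and let $\eta^\circ$ be minus its derivative. Since $0\le\Gamma^\circ\le\Gamma$, we have $|\eta^\circ|\le1$. We claim that
$$
\|\eta^\circ-\eta\|_2^2\le C\|\eta\|_2^2/\Lambda. \tag{7}
$$

Let $\eta_1$ be minus the slope of the linear interpolant of the same points. Let $\eta_2$ be the average of $\eta$ on each cell of the grid $(u_i)$. The function $\eta^\circ$ is the projection of $\eta_1$ onto the cone of nondecreasing functions, so $\|\eta^\circ-\eta\|_2\le\|\eta_1-\eta\|_2$.

A cell adjacent to $u_i$ has length at least $d(u_i)/(2\Lambda)$, and $|z_i-\Gamma(u_i)|\le2\Lambda^3w_i$. Hence $\|\eta_1-\eta_2\|_2^2\le C\Lambda^9\Delta^2$.

The two end cells contribute at most $C\Lambda\Delta^2$ to $\|\eta_2-\eta\|_2^2$. Any other cell has length at most $d(t)/\Lambda$ at each of its points. On it, the squared oscillation of $\eta$ is at most twice the increment of the nondecreasing function $\psi=\eta|\eta|$. Integrating by parts, these cells contribute at most $(2/\Lambda)\int d(t)\,\psi(dt)\le(2/\Lambda)\|\eta\|_2^2$. Since $\Lambda^9\Delta^2=\Lambda^{13}/k\le H^2/\Lambda$, claim (7) follows.

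*Step 4: The estimated pair is informative enough.* Let $\lambda=1-2\varepsilon$, so that $\mathcal E_\varepsilon=\mathcal E(\lambda\eta)$. For $|s|<1$, put $I_\eta(s)=\int\eta^2/(1+s\eta)$. The map $x\mapsto x^2/(1+sx)$ is convex and vanishes at 0. The map $x\mapsto x/\sqrt{1+sx}$ is Lipschitz on $[-\lambda,\lambda]$, with a constant $C_\varepsilon$ that does not depend on $s$. Therefore
$$
\sqrt{I_{\lambda\eta}(s)}\le\sqrt{\lambda I_{\eta^\circ}(s)}+C_\varepsilon\|\eta-\eta^\circ\|_2\le\sqrt{I_{\eta^\circ}(s)}.
$$
The last step uses (7) and $I_{\eta^\circ}(s)\ge\|\eta^\circ\|_2^2/2$.

Regard a pair as a channel with binary input. The $\chi^2$-divergence of the output density $1+s'\eta$ from $1+s\eta$ is $(s'-s)^2I_\eta(s)$. We use two known facts.

- A channel is less noisy than another if and only if, for every two input distributions, its outputs have at least as large a $\chi^2$-divergence (Makur and Polyanskiy, 2018, Theorem 1).
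- This order is preserved under products (Polyanskiy and Wu, 2017, Proposition 16).

For a prior $\pi$ on $\mathbb S$ and data $Y$, set
$$
c=\mathbb E\sum_S\pi(S\mid Y)^2=\sum_S\pi(S)^2\big(1+\chi^2(\mathbb P_S\|\mathbb P_\pi)\big).
$$
By the two facts, $c$ is at least as large under $\eta^\circ$ as under $\lambda\eta$. The Bayes probability of success lies between $c$ and $\sqrt c$. So, for every prior, the Bayes error under $\eta^\circ$ is at most $1-(1-\mathcal E_\varepsilon)^2\le2\mathcal E_\varepsilon$.

*Step 5: Identification.* Under $\eta^\circ$, the data quantized at the vertices of $\Gamma^\circ$ are sufficient. Consider maximum a posteriori rules for these symbols, with ties broken in a fixed order. There are finitely many such rules, and they include a Bayes rule for every prior. By the minimax theorem, some mixture of them has worst-case error at most $2\mathcal E_\varepsilon$ under $\eta^\circ$.

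Each of these rules is monotone in the following sense. Suppose that it returns $S$ on symbols that have positive probability under $S$. Then it still returns $S$ after symbols in $S$ are raised and symbols outside $S$ are lowered, because no likelihood ratio of another set to $S$ increases.

Define $\tilde S_{\rm rank}$ by applying the best such mixture, for the estimated pair, to all the data quantized at the $\hat t_i$ corresponding to vertices. When (6) holds, the symbols in $S$ are at least those given by the deterministic cuts $u_i+w_i$. The symbols outside $S$ are at most those given by $u_i-w_i$. The densities are bounded by 2 and $z_i\le\Gamma(u_i)-4w_i$, so
$$
\bar G(u_i+w_i)\ge1-u_i+z_i,\qquad\bar F(u_i-w_i)\le1-u_i-z_i .
$$
At the vertices, the right-hand sides are the two survival functions under $\eta^\circ$. The symbols given by the deterministic cuts are thus independent, stochastically larger in $S$ than under $\eta^\circ$, and stochastically smaller outside $S$. By monotonicity, the probability that (6) holds and $\tilde S_{\rm rank}\ne S$ is at most $2\mathcal E_\varepsilon$. Adding the probability $\mathcal E_\varepsilon+o(1)$ that Steps 1 to 3 fail completes the proof. ∎
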